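# The Price of Imprecise Timestamps in Learning with Sequential Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

When forecasts arrive one after another, a learner can defend itself against clones by crediting whoever spoke first. We determine the computational cost of this defense when the order of arrival is imprecise. We work in a hybrid model with $N$ experts, in which the latest honest forecast is always the true conditional probability of the label. Let $w$ bound the number of honest reports in one window of timing uncertainty.

If timestamps are *rounded* to windows, and honest experts keep a fixed but unknown order, a batch auction attains vanishing average regret in time $N^{O(\sqrt w)}$ per item. If attackers can instead *look ahead* by one window, and the schedule of reports is fixed before any information arrives, time $N^{O(w)}$ suffices. We prove that both exponents are optimal up to constant factors for statistical query learners. For fixed $w$, this holds already at inverse-polylogarithmic accuracy. For such learners, batching is therefore quadratically cheaper, in the exponent, than tolerating front-running.

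## 1 Introduction

Online forecasting and recommendation systems take advice from participants who can read one another's reports. An attacker can build a good record for many accounts by copying honest forecasters, and then use that record to mislead. Kutty and Sami [1], building on the influence limiter [2], proposed to meet this threat by simulating a market scoring rule [3]. A trader is paid only for moving the price, so a late copy earns little. Their thesis is that arrival order is a resource that algorithms for simultaneous advice fail to use.

Exact order, however, may be unavailable or undesirable. Kutty and Sami point out that rewarding priority invites a race. The standard remedy in financial markets is to process orders in batches [4], which discards the order within each batch. Without batching, a fast attacker may see an honest report in transit and submit a copy ahead of it. We ask how much each kind of imprecision costs.

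In the models we study, the obstacle is computational. A learner can always run exponential weights over all ordered lists of $n$ honest experts, but this takes time about $N^n$. We show that the right exponent depends only on the number $w$ of honest reports per window, and that it differs between the two models.

| Timestamps | Additional assumption | Time per item | Statistical query lower bound |
|---|---|---|---|
| Exact | None | $N^{O(1)}$ | |
| Rounded | Fixed, unknown honest order | $N^{O(\sqrt w)}$ | $N^{\Omega(\sqrt w)}$ |
| Lookahead | Schedule fixed in advance | $N^{O(w)}$ | $N^{\Omega(w)}$ |

The running-time exponents do not depend on the number of honest experts, the number of windows, or the target accuracy. Both algorithms are budgeted markets in which the traders are small *sets* of experts. The lower bounds are unconditional. They hold for independent, identically distributed items that satisfy both additional assumptions at once.

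**Related Work:** The influence limiter [2], its partial-feedback version [1], and budget-limited exponential family markets [5] all process reports in their true order. Bara [6] shows that reports alone cannot in general separate independent evidence from replication. Arieli, Babichenko and Smorodinsky [7] bound the one-shot loss from not knowing which forecaster is better informed.

With a single batch, our benchmark is close to the best-ordering benchmark for sleeping experts [8], which Kanade and Steinke [9] connect to agnostic learning of disjunctions. If each expert always reports the same number, it is a probabilistic decision list [10]. Disjunctions on inputs of weight $w$ can be learned through approximating polynomials of degree about $\sqrt w$ [11, 12]. Applied directly here, that method needs a degree that grows with the accuracy and with the number of honest reports in the whole day. Our markets remove both dependencies. Their clearing rule is a form of defensive forecasting [13].

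The lower bound uses several known ideas: Beigel's argument for alternating decision lists [14] in a dual form [15, 16], the hiding of variables among decoys [17], and the correction of moments by a low-degree polynomial [18]. The new step is to realize the resulting distribution with exactly Bayesian experts, an uninformative schedule, and attackers who see only one window ahead.

## 2 Model and Results

There are $N$ experts, of whom an unknown set $H$ of size $n\ge1$ is honest. There are $m$ items. Each has a label $y\in\{0,1\}$ with known prior probability $v_0$, and is discussed during a day of finitely many ticks. Each expert $j$ makes at most one forecast $q_j\in[0,1]$ per item. No two honest experts use the same tick.

Let $\mathcal F_u$ be the information available at tick $u$. It includes all earlier items, the learner's earlier coin flips, and the reports made so far. Let $v_u$ be the latest honest forecast by tick $u$, or $v_0$ if there is none. Both $\mathcal F_u$ and $v_u$ stay constant after the day ends. Our *hybrid assumption* is

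$$E[y\mid\mathcal F_u]=v_u\qquad\text{for all }u\ge0. \tag{1}$$

Thus honest experts aggregate perfectly, as in [1], and neither the attackers nor silence add information. Subject to (1), the attackers may collude and adapt, and the process need not be stationary.

The day is divided into $B$ blocks of $\Delta$ ticks, each containing at most $w$ honest reports. The learner knows $m$, $\Delta$ and $w$. We consider two models.

* **Rounding.** The learner is told only the block of each report. Honest experts within a block report in an unknown order, given by one ranking of $H$ for all items. Exact timestamps are the case $\Delta=w=1$, where the ranking plays no role.
* **Lookahead.** The learner sees the tick of each report, but an attacker's forecast for tick $u$ may be filled in late. It enters the filtration only by tick $u+\Delta$, and may depend on $\mathcal F_{u+\Delta}$. The *schedule*, which says who reports at which tick, is $\mathcal F_0$-measurable. It may vary arbitrarily between items.

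At the end of the day the learner publishes a forecast $p$. Writing $v$ for the last honest forecast, its regret is

$$E\sum_{\text{items}}\big[(y-p)^2-(y-v)^2\big]=E\sum_{\text{items}}(p-v)^2 .$$

Under *full feedback* every label is revealed. Under the *threshold feedback* of [1], a label is revealed only if $p\ge q_T$.

Rounding needs some assumption on the order, as an example in the style of [7] shows. Let $v_0=1/2$, and let two honest experts report in one block in random order. The first says $1/3$ or $2/3$, and the second moves this by $\pm1/3$, all with equal probabilities. Half the time the learner sees $\{1/3,2/3\}$ and cannot tell which came last. Its regret is at least $m/72$.

### 2.1 The market

Both algorithms run the following market, with different sets of $K$ traders. In block $b$, trader $\alpha$ has a continuous demand function $d_{\alpha,b}$ on $[0,1]$. On every item we require $\sum_b\sup|d_{\alpha,b}|\le1$. Each trader starts with budget $R_\alpha=1/K$. Put

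$$\lambda=\ln\big(K(1+m)\big),\qquad \eta=\min\Big\{\tfrac12,\sqrt{\lambda/(\epsilon m)}\Big\},\qquad \Gamma=2\sqrt{\lambda m/\epsilon},$$

where $\epsilon=1$ under full feedback and $\epsilon=m^{-1/3}$ under threshold feedback.

The price opens at $p_0=v_0$. In block $b$ the excess demand is

$$F(p)=\eta\sum_\alpha R_\alpha d_{\alpha,b}(p)-(p-p_{b-1}).$$

Set $p_b=0$ if $F(0)\le0$. Otherwise set $p_b=1$ if $F(1)\ge0$, and otherwise let $p_b$ be a root of $F$. In every case $(y-p_b)F(p_b)\le0$ for both labels.

The learner's forecast is $p_B$. After computing it, the learner *settles* the item independently with probability $\epsilon$. Under threshold feedback it publishes $\max\{p_B,q_T\}$ on settled items, which adds at most $\epsilon m$ to the regret. Define, for every item,

$$g_\alpha=\sum_b d_{\alpha,b}(p_b)(y-p_b),\qquad G=\sum_b(y-p_b)(p_b-p_{b-1}).$$

On a settled item, each budget $R_\alpha$ is multiplied by $1+\eta g_\alpha$.

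**Lemma 1** *(Limited Damage and Limited Profit) Summing over all items, $E\sum G\ge-1/\epsilon$, and $E\sum g_\alpha\le\Gamma$ for every trader $\alpha$.*

*Proof.* By the clearing rule, settling an item changes the total budget by at most $G$. Budgets stay positive because $|\eta g_\alpha|\le1/2$. So the sum of $G$ over settled items is at least $-1$. Taking expectations gives the first claim.

Next, $G\le\frac12\sum_b[(y-p_{b-1})^2-(y-p_b)^2]\le\frac12$, so no budget exceeds $1+m$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the sum of $\eta g_\alpha-\eta^2$ over settled items is at most $\lambda$. Hence $E\sum g_\alpha\le\lambda/(\eta\epsilon)+\eta m$. This equals $\Gamma$ if $\eta<1/2$. If $\eta=1/2$, then $m\le\Gamma$ and the claim is trivial. ∎

Our demand functions are piecewise linear, and the price does not move in a block without active traders. An item can therefore be processed with $\mathrm{poly}(K,N)$ arithmetic operations.

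### 2.2 Rounding

**Theorem 1** *(Batch Auction) In the rounding model, there is a learner that takes time $N^{O(\sqrt w)}$ per item and has regret at most*

$$(2n)^{O(\sqrt w)}\sqrt{m\log(2Nm)}$$

*under full feedback. Under threshold feedback the same bound holds with $m^{2/3}$ in place of $\sqrt m$.*

The idea is to weight the honest experts in a batch so that the last one outweighs all the others together. Their combined order then always points toward the truth. A constant-factor domination suffices, however small the target error.

*Proof.* Let $r=\lceil\sqrt w\rceil$ and $\kappa=\min\{w-1,4r\}$. Let $\psi(z)$ be $mz$ clipped to $[-1,1]$. There is a trader $(j,S,\sigma)$ for each expert $j$, each set $S$ of at most $\kappa$ other experts, and each sign $\sigma$. Its demand is $\sigma\psi(q_j-p)$ in a block containing $j$ and all of $S$, and zero elsewhere. Thus $K\le2N^{\kappa+1}$.

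Define

$$\varphi(w\sin^2\theta)=\left(\frac{\sin((2r+1)\theta)}{(2r+1)\sin\theta}\right)^4 .$$

This is a polynomial of degree $4r$. It satisfies $\varphi(0)=1$ and $0\le\varphi(z)\le1/(16z^2)$ for $1\le z\le w$. In particular $\sum_{z=1}^{w-1}\varphi(z)\le1/2$. Newton's formula gives

$$\varphi(z)=\sum_{i\le\kappa}c_i\binom zi\quad(z=0,\dots,w-1),\qquad |c_i|\le2^i .$$

Consider the traders $(j,S,\operatorname{sign}c_{|S|})$ with $j\in H$ and $S$ a set of honest experts ranked after $j$. Give each the weight $|c_{|S|}|$. The total weight is at most $\Lambda=n(2n)^\kappa$. The weighted sum of their returns is

$$\sum_b(y-p_b)\sum_{j\in H\text{ in block }b}\varphi(z_j)\,\psi(q_j-p_b), \tag{2}$$

where $z_j$ counts the honest reports after $j$ in its block.

Let $e_b=v_{b\Delta}-p_b$. By (1), $E[y-p_b\mid\mathcal F_{b\Delta}]=e_b$. Call a block *occupied* if it contains an honest report. In an occupied block, the last honest expert contributes $\psi(e_b)$ to the inner sum of (2). The others contribute at most $1/2$ in absolute value. So the block's term has conditional expectation at least $|e_b|/2-1/m$.

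Let $Y$ be the sum of $|e_b|$ over the occupied blocks of all items. There are at most $nm$ such blocks, so Lemma 1 gives

$$EY\le2\Lambda\Gamma+2n .$$

It remains to control the other blocks. If block $b$ is unoccupied, then $v_{b\Delta}=v_{(b-1)\Delta}$, and

$$e_b(p_b-p_{b-1})=e_b(e_{b-1}-e_b)\le\tfrac12(e_{b-1}^2-e_b^2).$$

If it is occupied, the left side is at most $|e_b|\le\frac12(e_{b-1}^2-e_b^2)+\frac32|e_b|$. Summing, and using $e_0=0$,

$$-1/\epsilon\le E\sum G\le-\tfrac12E\sum e_B^2+\tfrac32EY .$$

Therefore $E\sum e_B^2\le2/\epsilon+6\Lambda\Gamma+6n$. Substituting $\epsilon$, and adding $\epsilon m$ under threshold feedback, proves the theorem. ∎

### 2.3 Lookahead

With lookahead, the reports in a block may already reflect the next block. The last honest forecast in the block then need not be the truth, and the domination argument fails. We instead identify exactly those moments at which no honest report is imminent.

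**Theorem 2** *(Market with Front-Running) In the lookahead model, there is a learner that takes time $N^{O(w)}$ per item and has regret at most*

$$(2n)^{O(w)}\sqrt{m\log(2Nm)}$$

*under full feedback. Under threshold feedback the same bound holds with $m^{2/3}$ in place of $\sqrt m$.*

*Proof.* Treat block $B+1$ as empty. For each nonempty set $S$ of at most $2w$ experts and each sign $\sigma$ there are two traders. They can act in block $b$ only if all of $S$ is scheduled in blocks $b$ and $b+1$.

* The *follower* demands $\sigma(q_j-p)$, where $j$ is the earliest member of $S$, provided $j$ is in block $b$. Ties are broken by identity.
* The *holder* demands $\sigma(p_{b-1}-p)/2$. It acts in at most two blocks.

Thus $K\le4N^{2w}$. Given the budgets, $p_b$ depends only on the schedule and the forecasts in blocks $1,\dots,b$. It is therefore $\mathcal F_{(b+1)\Delta}$-measurable. Put $e_b=v_{(b+1)\Delta}-p_b$, so that $E[y-p_b\mid\mathcal F_{(b+1)\Delta}]=e_b$.

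Suppose block $b+1$ has no honest report. Call $b$ a *reset* if block $b$ has one, and *quiet* otherwise. For each nonempty $S\subseteq H$ of size at most $2w$, take the return of the follower with sign $(-1)^{|S|-1}$ and twice the return of the holder with sign $(-1)^{|S|}$. Add these up and subtract $G$. By inclusion–exclusion, the result is

$$\sum_{b\text{ reset}}(y-p_b)\,e_b+\sum_{b\text{ quiet}}(y-p_b)(p_{b-1}-p_b). \tag{3}$$

By Lemma 1, the expected sum of (3) over all items is at most $1/\epsilon+3n^{2w}\Gamma$.

A reset term has conditional expectation $e_b^2$. A quiet term has conditional expectation $e_b(e_b-e_{b-1})\ge\frac12(e_b^2-e_{b-1}^2)$.

Group each reset with the quiet blocks that immediately follow it. Any remaining quiet blocks form an initial run, for which $e_0=0$. Within each group the lower bounds sum to at least half the squared error at the group's last block. Block $B$ ends a group. Hence $E\sum e_B^2\le2/\epsilon+6n^{2w}\Gamma$, and the theorem follows as before. ∎

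### 2.4 Both exponents are optimal

Call an instance *stationary* if its items are independent and identically distributed. A *statistical query* learner [19] may ask for the mean of any $[-1,1]$-valued function of an item's visible reports and label. It receives an answer within a tolerance $\tau$, and finally outputs a forecasting rule. Its *excess loss* is the per-item regret of that rule.

Our markets can be run in this way. Take $\epsilon=1$ and $\tau=1/(2m^2)$, and replace each $g_\alpha$ by an estimate of its mean, clipped to $[-1,1]$. In each round the total budget $R$ grows by at most $EG+\tau R$, so it stays below $1+m$. The proof of Lemma 1 now gives $\sum EG\ge-2$ and $\sum Eg_\alpha\le\Gamma+1$. The two regret proofs then bound the excess loss of the average of the $m$ rules, by convexity.

So excess loss $\delta$ is achievable with a number of queries and an inverse tolerance of $N^{O(\sqrt w)}\delta^{-O(1)}$ under rounding, and $N^{O(w)}\delta^{-O(1)}$ under lookahead.

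**Theorem 3** *(Matching Lower Bounds) Let $N$ be sufficiently large, and let $k$ be an integer with $2\le k\le N^{1/100}$. Consider either rounding with $w=16k^2$, or lookahead with $w=4k$. There is a family of stationary instances with $n\le20k^3\log_2N$ honest experts, a fixed honest order, and an $\mathcal F_0$-measurable schedule, with the following property.*

*For any learner making at most $N^{k/6}$ queries of tolerance at least $N^{-k/6}$, there are valid answers under which its excess loss is at least $n^{-5k}/8$. This holds with probability at least $1-20N^{-k/15}$ over a uniformly random instance and the learner's coins.*

For fixed $w$, the excess loss here is $1/\mathrm{polylog}\,N$, so the bounds match at the same accuracy. Since $k$ is arbitrary, it also follows that no statistical query learner without timestamps has complexity polynomial in $N$ and $1/\delta$.

In the proof, the last honest forecast on a rare set of items is a signal that is almost uncorrelated with the participation of any $k-1$ honest experts. We conceal these items among ordinary ones while preserving (1), and then conceal the honest experts among decoys.

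We use labels $\pm1$ and forecasts in $[-1,1]$, which multiplies losses by four. For signed measures on a product space, write $\nu\equiv\nu'$ if they agree on every function of fewer than $k$ coordinates. Write $\|\nu\|$ for the total absolute mass.

**Lemma 2** *(Alternating Measure) Let $P=16k^2$. For every $L$ there is a signed measure $\mu$ on $\{0,\dots,L\}^P$ that has sign $(-1)^{\max_i\omega_i}$ at each point $\omega$ of its support, satisfies $1\le\|\mu\|\le3$, and has $\mu\equiv\nu$ for some $\nu$ with $\|\nu\|\le4^{-L}$.*

*Proof.* Take nodes $z_0=1$ and $z_i=16i^2$ for $1\le i<k$. Let $\theta_i$ be the Lagrange weights such that $f(0)=\sum_i\theta_if(z_i)$ for all polynomials $f$ of degree less than $k$. Then $\sum_i\theta_i=1$ and $\theta_0>0$. For $i\ge1$,

$$|\theta_i|=\frac1{16i^2-1}\cdot\frac{2\,((k-1)!)^2}{(k-1-i)!\,(k-1+i)!}\le\frac2{15i^2}.$$

So the negative weights have total size at most $1/4$, and the positive weights at most $5/4$.

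Let $O_{j,z}$ be the operator on measures that overwrites a uniformly random set of $z$ coordinates with the value $j$. For a function of fewer than $k$ coordinates, its integral against $O_{j,z}\nu$ is a polynomial in $z$ of degree less than $k$. Put $O_j^\pm=\sum_i\max\{\pm\theta_i,0\}\,O_{j,z_i}$. Then $\nu\equiv O_j^+\nu-O_j^-\nu$ for every $\nu$.

Let $\nu_0$ be the unit mass at the origin, let $\nu_j=O_j^-\nu_{j-1}$, and set

$$\mu=\nu_0+\sum_{j=1}^L(-1)^jO_j^+\nu_{j-1}.$$

The $j$th term is supported on points with maximum $j$, which gives the signs. Since $\|\nu_j\|\le4^{-j}$, we have $1\le\|\mu\|\le1+\frac54\cdot\frac43<3$. Finally, $O_j^+\nu_{j-1}\equiv\nu_{j-1}+\nu_j$, so the sum telescopes to $\mu\equiv(-1)^L\nu_L$. ∎

**Lemma 3** *(Moment Repair) Let $n\ge2$, and let $U$ be a product distribution on $\{0,1\}^n$ with means $\pi_u\in[1/n,1/2]$. Let $D$ be a distribution that agrees with $U$ on every $2k-1$ coordinates. For every signed measure $\nu$ there is a function $g$ with $gD\equiv\nu$ and $|g|\le n^{2k}\|\nu\|$. If $\nu$ vanishes on $\{x_u=1\}$ for a given $u$, then $g$ can be chosen to vanish there too.*

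*Proof.* Let $\chi_u=(x_u-\pi_u)/\sqrt{\pi_u(1-\pi_u)}$ and $\chi_I=\prod_{u\in I}\chi_u$. These functions are orthonormal under $U$, and $|\chi_I|\le n^{|I|/2}$. For the two claims take, respectively,

$$g=\sum_{|I|<k}\nu(\chi_I)\chi_I,\qquad g=\frac{1-x_u}{1-\pi_u}\sum_{|I|<k,\ u\notin I}\nu(\chi_I)\chi_I .$$

In both cases $gU\equiv\nu$. In the second case this uses $\nu(\chi_I)=\chi_u(0)\,\nu(\chi_{I\setminus u})$ for $u\in I$. Since $g$ has degree at most $k$, we also have $gD\equiv gU$. There are at most $n^k$ terms, each of size at most $2n^{k-1}\|\nu\|$. ∎

*Proof of Theorem 3.*

**Step 1: positions and ordinary schedules.** Let $L=\lceil k\log_2N\rceil$. The *body* consists of $P(L+1)$ positions, indexed by pairs $(j,i)$ with $0\le j\le L$ and $1\le i\le P$, and listed in increasing order of $j$. It is followed by a *tail* of $2k$ positions. Let $n'$ be the first tail position and $n$ the total number of positions. For large $N$ we have $n\le20k^3\log_2N\le N^{1/25}$.

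Each position will hold one honest expert, and $x\in\{0,1\}^n$ will record who reports. Let $\ell(x,u)$ be the last position $u'\le u$ with $x_{u'}=1$, or $0$ if there is none. Transfer the measure $\mu$ of Lemma 2 to $\{0,1\}^n$ by sending $\omega$ to the pattern with ones at the $P$ positions $(\omega_i,i)$. This preserves $\equiv$.

We choose $U$ and $D$ as in Lemma 3, according to the model.

* *Lookahead.* Let $\Delta=4k$ and let all $\pi_u=1/2$. Split the positions into consecutive groups of $2k$, the last group being the tail. Let $D$ be uniform on the patterns with odd parity in every group.
* *Rounding.* Let $\Delta=n+1$. In the tail, let $\pi_u=1/2$ and let $D$ be uniform on odd patterns. In the body, let $\pi_u=1/n$. Independently of the tail, $D$ makes the set of ones in the body equal to $I$ with probability
$$\sum_{I'\supseteq I,\ |I'|<2k}(-1)^{|I'\setminus I|}\,n^{-|I'|},$$
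where $I'$ ranges over subsets of the body. Grouped by $|I'|$, this is an alternating sum with nonincreasing terms, so it is nonnegative. By Möbius inversion, each $I$ with $|I|<2k$ is all ones with probability $n^{-|I|}$, as required.

In both cases, every $x$ in the support of $D$ has a one in the tail, and has a one in $[u,u+\Delta]$ for each $u\le n'$.

**Step 2: a reference martingale.** Let $\gamma=1/(8n)$. Put $a_u=(-1)^j\gamma$ at body position $u=(j,i)$. Put $a_u=0$ at $u=0$ and in the tail. A pair $\zeta=(J,y)$, with revelation time $J\in\{1,\dots,n',\infty\}$, defines a path

$$Z_u=\begin{cases}a_u,&u<J,\\ y,&u\ge J.\end{cases}$$

A signed measure on such pairs is described by its *profile*. For $0\le u\le n'$, let $A_u$ be the mass of $\{J>u\}$, and let $C_u$ be the integral of $y-a_u$ over that event. Every profile determines a unique signed measure, through

$$\text{mass of }\{J>u,\ y=\pm1\}=\tfrac12\big((1\pm a_u)A_u\pm C_u\big). \tag{4}$$

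The *reference law* has $\bar A_u=1-u/(2n)$ and $\bar C_u=0$. Taking differences in (4) shows that each of its atoms has mass at least $\gamma$. It also shows that changing every profile entry by at most $\gamma/3$ changes each atom by at most $\gamma$. Any such perturbation is therefore a nonnegative measure.

**Step 3: the joint law of schedule and path.** We build a distribution $Q$ on $(x,J,y)$ as a sum of two parts. Profile entries are now signed measures in $x$. Let $\rho=\gamma/(18n^{2k})$.

The *exceptional part* gives $x$ the mass

$$W(x)=\rho\,|\mu(x)|/\bar A_{\ell(x,n')}.$$

Given $x$, it draws $(J,y)$ from the reference law. It then postpones $J$ to the first one of $x$ at or after $J$, or to $\infty$ if there is none. With $\ell=\ell(x,u)$, its profile is

$$A'_u(x)=W(x)\bar A_\ell,\qquad C'_u(x)=W(x)(a_\ell-a_u)\bar A_\ell .$$

These measures have norm at most $6\rho$. Moreover $C'_0=0$, and $C'_u$ vanishes where $x_u=1$. The sign property in Lemma 2 gives $C'_{n'}=\rho\gamma\mu$.

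By Lemma 3, choose $g_u$ with $g_uD\equiv A'_u$ for $0\le u\le n'$. For $0<u<n'$, also choose $\tilde g_u$ that vanishes on $\{x_u=1\}$ and has $\tilde g_uD\equiv C'_u$. Put $\tilde g_0=\tilde g_{n'}=0$. All these functions are bounded by $6\rho n^{2k}=\gamma/3$. The *ordinary part* is defined by the profile

$$A''_u=(\bar A_u-g_u)D,\qquad C''_u=-\tilde g_uD .$$

It is nonnegative by Step 2.

The two parts are supported on disjoint sets of patterns, because exceptional patterns have an empty tail. The profile of their sum $Q$ satisfies

$$A_u\equiv\bar A_uU\ \ (u\le n'),\qquad C_u\equiv0\ \ (u<n'),\qquad C_{n'}=\rho\gamma\mu . \tag{5}$$

In particular $Q$ has total mass one. It has two further properties.

* **(a)** $E[y\mid x]=0$, and $E[y\mid x,J>u]=a_u$ whenever $x_u=1$. For $u=0$ and for body positions, the corresponding entry $C_u(x)$ vanishes. For tail positions, $x$ is ordinary and $C''_{n'}=0$.
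* **(b)** $J=u$ is possible only if $x$ has a one in $[u,u+\Delta]$. This follows from the postponement for exceptional patterns, and from Step 1 for ordinary ones.

**Step 4: the instances.** Assign $M=\lfloor N/n\rfloor$ experts to each position; any others stay silent. An instance is indexed by $s\in[M]^n$, and its honest experts are the pairs $(u,s_u)$.

For each item, draw $(x,J,y)$ from $Q$. Set $X_{u,s_u}=x_u$, and draw every other $X_{u,i}$ as an independent bit with mean $\pi_u$. Expert $(u,i)$ reports if $X_{u,i}=1$, and its forecast is $Z_u$.

Under lookahead, expert $(u,i)$ uses tick $u$, so a block has at most $4k$ honest reports. Under rounding, honest experts use tick $u$ and attackers use tick $n+1$. The single block then has $P=16k^2$ honest reports on exceptional items, and fewer than $4k$ on ordinary ones.

Let $\mathcal F_u$ be generated by the earlier history, $X$, and $Z_1,\dots,Z_{\ell(x,u)}$. Property (a) gives $E[y\mid\mathcal F_u]=Z_{\ell(x,u)}$, which is (1).

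We check that $Z_u$ is $\mathcal F_{u+\Delta}$-measurable. This is clear if $x$ has a one in $[u,u+\Delta]$. Otherwise (b) rules out $\ell(x,u)<J\le u$, so $Z_u$ is determined by $Z_{\ell(x,u)}$. The lookahead attackers are therefore legal. Since $\mathcal F_u=\mathcal F_n$ for $u\ge n$, the whole path is $\mathcal F_n$-measurable, and the rounding attackers are legal too.

**Step 5: queries reveal little.** We allow a query $\Phi$ to depend on all of $(X,\zeta)$. Let $E_s$ denote expectation in instance $s$. Let $E_0$ denote expectation when all entries of $X$ are independent with means $\pi_u$, and $\zeta$ independently follows the reference law.

Let $\hat\Phi_\zeta(I,s)$ be the coefficient of $\prod_{u\in I}\chi_u(X_{u,s_u})$ in $\Phi(\cdot,\zeta)$. Averaging over the attackers' bits gives

$$E_s\Phi-E_0\Phi=\sum_\zeta\sum_{I\subseteq[n]}c_{\zeta,I}\,\hat\Phi_\zeta(I,s).$$

Here $c_{\zeta,I}$ is the integral of $\chi_I(x)$ over the atom $\zeta$ under $Q$, minus the same integral under the product of $U$ and the reference law.

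For nonempty $I$ we have $\sum_\zeta|c_{\zeta,I}|\le n^{|I|/2}$. For $|I|<k$, (5) shows that only $C_{n'}$ contributes, and it enters four atoms with coefficients $\pm1/2$. Lemma 2 then gives $\sum_\zeta|c_{\zeta,I}|\le4^{-L}n^{|I|/2}$.

By Parseval's identity, the average of $|\hat\Phi_\zeta(I,s)|$ over $s$ is at most $M^{-|I|/2}$. There are at most $n^i$ sets of size $i$, and $n^{3/2}M^{-1/2}\le N^{-2/5}$. Consequently

$$\operatorname*{avg}_s|E_s\Phi-E_0\Phi|\le\sum_{i\ge k}N^{-2i/5}+2\cdot4^{-L}\le4N^{-2k/5}. \tag{6}$$

Fix the learner's coins and answer each query by $E_0\Phi$. This determines its queries and its output $h$, independently of $s$. By (6) and Markov's inequality, these answers are all valid except for a $4N^{-k/15}$ fraction of the instances.

Let $v$ be the last honest forecast and put $\delta_0=\rho\gamma^2\ge n^{-5k}$. The exceptional part gives

$$E_s[v^2\,\mathbf 1_{J=\infty}]\ge\rho\gamma^2\|\mu\|\ge\delta_0 .$$

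Suppose that $E_s(h-v)^2<\delta_0/2$. Since $2vh\ge v^2-(h-v)^2$, we obtain

$$E_s[yh\,\mathbf 1_{J=\infty}]=E_s[vh\,\mathbf 1_{J=\infty}]>\delta_0/4 .$$

But $E_0[yh\,\mathbf 1_{J=\infty}]=0$, because under $E_0$ the label is a fair coin given $X$ and $J=\infty$. By (6), such a gap occurs for at most a fraction $16n^{5k}N^{-2k/5}\le16N^{-k/5}$ of the instances. Adding the two fractions and returning to $\{0,1\}$ labels proves the theorem. ∎

## 3 Conclusions and Future Work

In the hybrid model, arrival order is a computational resource, and for statistical query learners we have measured its value. With $w$ honest reports per window, rounding costs $N^{\Theta(\sqrt w)}$ when the honest order is fixed. Lookahead costs $N^{\Theta(w)}$ when the schedule is fixed in advance. In particular, under a fixed honest order, a platform can ignore priority within batches that contain a bounded number of honest reports and still learn in polynomial time.

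The gap between the exponents suggests a design. A platform exposed to lookahead can follow each block with a pause of $\Delta$ ticks in which nobody reports. By the end of the pause, every report in the block has entered the filtration, and the latest honest forecast is unchanged. If the honest order is fixed, the proof of Theorem 1 then applies, and the exponent falls to $O(\sqrt w)$.

Several questions remain. We have not optimized the regret: our $m^{2/3}$ rate under threshold feedback is weaker than the rate of roughly $\sqrt m$ given in [1] for exact order. Our lower bounds apply to statistical query learners, and it would be valuable to obtain the same exponents for all efficient algorithms from a standard hardness assumption. Finally, Theorem 2 lets attackers use advance knowledge to choose what to say, but not whether to speak. We do not know whether polynomial time is possible for constant $w$ when they can do both.
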